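# A SHARP CONDITION ON THE COOLING SCHEDULE FOR WEAK CONVERGENCE OF SIMULATED ANNEALING TO THE LAPLACE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

When an energy function has several regular global minima, its Boltzmann distributions $\pi_n$ converge to a measure $\pi$ whose weights are given by Laplace's method (Hwang [9]). Haario and Saksman [7], [8, Example 2] proved that the distributions $\mu_n$ of the annealing process have the same limit, under two assumptions on the temperatures. One is a bound $T_n\ge C/\log(n+2)$. The other is a regularity condition: either $T_n$ is convex, or it is asymptotically constant over $n^{1-\varepsilon/2}$ consecutive steps.

Their proof shows that $\|\mu_n-\pi_n\|\to0$ in total variation, and the later estimates in [1], [6] and [11] follow the same route. Bélisle [2] showed that, for a generating density bounded from below, the process approaches the set of minima under every schedule. This leaves open whether the assumptions are needed for the weights, or only for the method.

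We answer this for a fixed generating distribution with a continuous, positive and symmetric density on a compact space. We assume that the measure $\lambda(\varepsilon)$ of the set $\{f\le\varepsilon\}$ varies regularly with positive index, and that the Boltzmann distributions converge weakly. Schedules are nonincreasing and tend to zero. The relevant condition is

$$\lim_{n\to\infty}\frac{T_{n+\lceil b_n\rceil}}{T_n}=1,\qquad\text{where } b_n=\frac1{\lambda(T_n)}.\tag{B}$$

Its sufficiency follows easily from the estimates of [8]. Our main result, Theorem 4.1, is a converse. Consider the reflected normal steps of width $\sigma$ on the cube studied in [8], and suppose that $\pi$ consists of finitely many interior atoms whose weights are not all equal. Then there is $\sigma_0>0$, independent of the schedule, such that for $\sigma<\sigma_0$

$$\mu_n\to\pi\ \text{ weakly}\quad\text{if and only if}\quad\text{(B) holds.}$$

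A schedule violating (B) also fails for all larger widths, apart from a discrete set. So even for nondegenerate minima the regularity assumption of [8] can be weakened to (B) and no further, and slow cooling is no substitute for it.

Section 3 describes the failure for general densities. Convergence to $\pi$ holds for all schedules exactly when the generating density satisfies a balance condition on the support of $\pi$. When $b_n/n\to\infty$, the process converges to an explicit measure $\nu$, which differs from $\pi$ in every unbalanced case. For normal steps and finitely many interior atoms, the weights of $\nu$ tend to the normalized *squares* of the Laplace weights as $\sigma\to0$.

The proofs use a scaling limit near the minima. Three ingredients come from elsewhere. Condition (B) is a discrete form of Beurling's slow variation [3, Section 2.11]. The random variable in the formula for $\nu$ is an average with respect to a Markovian stick-breaking measure of the kind studied in [5]. Lemma 4.2 combines the monotone coupling of the independence sampler [4] with the monotone density argument of Peres and Winkler [10].

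## 1. The annealing process

Let $m$ be a Borel probability measure on a compact metric space $\mathscr S$, and let $f\colon\mathscr S\to[0,\infty)$ be bounded and measurable. Put $\lambda(\varepsilon)=m\{f\le\varepsilon\}$ and $\mathscr L_f(z)=\int e^{-zf}dm$. The following assumptions are in force throughout.

**(A1)** $\lambda>0$ on $(0,\infty)$, and for some $\alpha\in(0,\infty)$ we have $\lambda(s\varepsilon)/\lambda(\varepsilon)\to s^\alpha$ as $\varepsilon\to0$, for all $s>0$.

**(A2)** The measures $e^{-f/T}m/\mathscr L_f(1/T)$ converge weakly to a measure $\pi$ as $T\to0$.

**(A3)** The generating distribution is $Q(x,dy)=q(x,y)m(dy)$, where $q$ is continuous, symmetric and strictly positive.

A *schedule* is a nonincreasing positive sequence $T_n\to0$. At step $n$ the process $X$, if at $x$, draws $y$ from $Q(x,\cdot)$ and accepts it with probability $e^{-(f(y)-f(x))_+/T_n}$. We write $P_n$ for this transition, $\pi_n$ for the Boltzmann distribution at $T_n$, and $\mu_n=\mu_0P_1\cdots P_n$. The initial distribution is arbitrary subject to $\mu_0\{f=0\}=0$. We set $b_n=0$ for $n\le0$. The norm $\|\cdot\|$ is the total variation (or $L^1$) norm, and $c,C$ are positive constants which may change from line to line.

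We use these standard consequences of (A1), see [3, Sections 1.5 and 1.7].

- $\mathscr L_f(1/T)\sim\Gamma(1+\alpha)\lambda(T)$ as $T\to0$.
- For positive null sequences and $s\in[0,\infty]$, we have $\lambda(\varepsilon_n')/\lambda(\varepsilon_n)\to s^\alpha$ if and only if $\varepsilon'_n/\varepsilon_n\to s$.
- If $\ell_n\to\infty$, there are $\varepsilon_n\to0$ with $\ell_n\lambda(\varepsilon_n)\to1$.
- $\lambda(2u)\le C\lambda(u)$ for all $u>0$, and $\lambda(su)\ge cs^{\alpha/2}\lambda(u)$ when $s\ge1$ and $su\le\sup f$.

In particular (B) is equivalent to $b_{n+\lceil b_n\rceil}/b_n\to1$.

**Lemma 1.1.** (a) *If* (B) *holds, then* $\|\mu_n-\pi_n\|\to0$.

(b) *If $\liminf b_n/n=0$, then $\pi$ is a weak limit point of $(\mu_n)$.*

*Proof.* Since $P_j(x,\cdot)\ge(\min q)\mathscr L_f(1/T_j)\pi_j$, the kernel $P_j$ contracts differences of probability measures by the factor $1-c/b_j$. By [8, Theorem 2.2],
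$$\sum_{j=k+1}^n\|\pi_j-\pi_{j-1}\|\le2\log\frac{\mathscr L_f(1/T_k)}{\mathscr L_f(1/T_n)}.$$
Telescoping with $\pi_jP_j=\pi_j$, we get for $n>k\to\infty$
$$\|\mu_n-\pi_n\|\le2e^{-c(n-k)/b_n}+2\log(b_n/b_k)+o(1).\tag{1.1}$$

(a) Let $\delta>0$. Iterating $k\mapsto k+\lceil b_k\rceil$ gives $b_n\le(1+\delta)(b_k+\delta(n-k))$ for $n\ge k\ge k(\delta)$. Hence $b_n=o(n)$, and $b_n/b_k\to1$ for $k=n-\lceil Kb_n\rceil$ with $K$ fixed. Apply (1.1) and let $K\to\infty$.

(b) By (1.1) it suffices to find, for all $K,\delta>0$, arbitrarily large $k$ with $b_{k+\lceil Kb_k\rceil}\le(1+\delta)b_k$. If there were none, the iteration $k_{j+1}=k_j+\lceil Kb_{k_j}\rceil$ from a large $k_0$ would satisfy
$$b_{k_{j+1}}-b_{k_j}\ge\frac{\delta}{K+1}(k_{j+1}-k_j).$$
Then $b_{k_j}\ge ck_j$, so $k_{j+1}\le Cb_{k_j}$, and $\liminf b_n/n>0$. ∎

## 2. The behaviour of the process near the minima

Let $M=\operatorname{supp}\pi$ and
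$$D(y)=\int q(y,y')\,\pi(dy').$$
Energies will be measured by a variable $v>0$, the rescaled volume of the corresponding sublevel set. For $0<b<\infty$ put
$$a_b(v,v')=\exp\big(-b^{1/\alpha}(v'^{1/\alpha}-v^{1/\alpha})_+\big),\qquad\gamma_b(v)=\frac{b\,e^{-(bv)^{1/\alpha}}}{\Gamma(1+\alpha)}.$$
Let $a_\infty(v,v')=1_{\{v'\le v\}}$, and let $\gamma_\infty$ be the unit mass at $0$. Define
$$K_bg(v)=\int_0^\infty a_b(v,v')g(v')\,dv',\qquad k_b=K_b1,\qquad L_bg=K_bg-k_bg.$$
Measures and densities act on kernels from the left, and $u(g)$ is the integral of $g$ against $u$.

If $\zeta$ is a standard exponential variable and $\Theta=(v^{1/\alpha}+b^{-1/\alpha}\zeta)^\alpha$, then $K_bg(v)=\mathbf E\int_0^\Theta g$. Consequently, for bounded continuous $g$,
$$c\Big(v+\frac1b\Big)\le k_b(v)\le C\Big(v+\frac1b\Big),\quad k_b'(v)=\mathbf E\big(1+(bv)^{-1/\alpha}\zeta\big)^{\alpha-1},\quad|(K_bg)'|\le\|g\|_\infty k_b'.\tag{2.1}$$
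Also $k_b(v)-v\to0$ as $b\to\infty$, uniformly for bounded $v$.

**Definition 2.1.** A *profile* is a nondecreasing function $b\colon\mathbf R\to[0,\infty]$ which is neither identically $0$ nor identically $\infty$. Put $t_-=\inf\{t\mid b(t)>0\}$. The associated *limit process* $(Y_t,V_t)$ on $M\times(0,\infty)$ jumps from $(y,v)$ at time $t>t_-$ with the rate
$$q(y,y')\,a_{b(t)}(v,v')\,\pi(dy')\,dv'.$$
Its generator is denoted by $G_t$ and its transition function by $P_{s,t}$.

The definition makes sense for any positive continuous symmetric $q$ on $M\times M$. On functions of $v$ alone, $G_t=D(y)L_{b(t)}$. If $b(t)<\infty$, then $G_t$ is reversible with respect to $\pi\otimes\gamma_{b(t)}$. We often omit the subscript $b(t)$.

For $t_-<s<t$ let
$$\ell(t)=\sup\{r\ge0\mid b(t-r)\ge r\},\qquad A(s,t)=\int_s^t\frac{dr}{\ell(r)}.$$
The function $\ell$ is positive, finite, nondecreasing and $1$-Lipschitz, and $\ell(t)\le t-t_-$. Hence $A(s,t)\to\infty$ as $s\downarrow t_-$. Moreover,
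$$b\ge\ell(t)\ \text{ on }(t-\ell(t),\infty),\qquad b\le\ell(t)\ \text{ on }(-\infty,t-\ell(t)).\tag{2.2}$$
The substitution $(t,v,b)\mapsto((t-t_0)/h,\,hv,\,b/h)$ preserves the form of the process and divides $\ell$ by $h$. To *normalize at $t_0$* means to apply it with $h=\ell(t_0)$, so that $t_0=0$ and $\ell(0)=1$.

Let $p\ge1$ and $b\ge1$. Downward jumps contribute $-pv^{p+1}/(p+1)$ to $L_bv^p$. Upward jumps contribute at most $\mathbf E(\Theta-v)(\Theta^p-v^p)$, which is locally bounded and $o(v^{p+1})$ at infinity, uniformly in $b$. Thus $L_bv^p\le C-cv^{p+1}$. It follows that the process does not explode. Jensen's inequality and comparison with the equation $x'=C-cx^{1+1/p}$ give
$$\mathbf E[V_t^p\mid Y_s=y,V_s=v]\le C_p\Big(1+\min\Big\{v,\frac1{t-s}\Big\}^p\Big)\quad\text{if }b\ge1\text{ on }(s,t).\tag{2.3}$$
These moment bounds justify the uses of the Kolmogorov equations and of Duhamel's formula below.

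Densities are taken with respect to $\pi\otimes dv$. For an integrable signed density $z$, the forward equation for $z_t=zP_{s,t}$ reads
$$z_t(y,v)=z(y,v)e^{-D(y)\int_s^tk(v)}+\int_s^te^{-D(y)\int_r^tk(v)}\iint q(y',y)a_{b(r)}(v',v)z_r(y',v')\,\pi(dy')\,dv'\,dr,\tag{2.4}$$
where the integrals in the exponents are over time. By (2.1) and (2.2), $\int_s^t\exp(-D(y)\int_r^tk(v))\,dr\le C\ell(t)$. Therefore
$$\|z_t\|_\infty\le\|z\|_\infty\exp\Big(-c\int_s^t\frac{dr}{b(r)}\Big)+C\ell(t)\|z\|.\tag{2.5}$$
We shall use the scale invariant norms
$$[z]_t=\iint(1+\ell(t)v)|z|\,d\pi\,dv+\frac{\|z\|_\infty}{\ell(t)}.$$
For $\eta_t=\pi\otimes\gamma_{\ell(t)}$, the number $[\eta_t]_t$ depends only on $\alpha$.

**Lemma 2.2.** *Let $t_-<s<t$.*

(a) *We have $[zP_{s,t}]_t\le C[z]_s$. The constant depends only on $\alpha$, an upper bound for $q$ and a lower bound for $D$.*

(b) *If $z$ has total mass zero, then $[zP_{s,t}]_t\le Ce^{-cA(s,t)}[z]_s$. The constants depend also on a lower bound for $q$.*

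*Proof.* (a) The supremum is controlled by (2.5). For the integral, normalize at $t$. If $s\le-1/2$, apply (2.3) on $(-1/2,0)$. Otherwise $\ell(s)\ge1/2$, and we apply it on $(s,0)$.

(b) Let $[z]_s=1$ and $A(s,t)=2A\ge2$. By (a) and iteration, it is enough to prove $[zP_{s,t}]_t\le CA^{-1/2}$. Choose $t'$ with $A(s,t')=A(t',t)=A$.

Adding the same multiple of $\eta_s$ to $z_+$ and $z_-$, write $z$ as a difference of two probability densities of norm at most $C$. Start a copy of the process from each. Let the copies share proposals at the rate $(\min q)\,\pi(dy')dv'$, and let them move together after meeting. A shared proposal below both current levels is accepted by both, so they meet at a rate of at least $c\min(V_r,V'_r)$.

Let $p$ be the probability that they have not met by time $t'$. By (a), $\mathbf P\{\min(V_r,V_r')\le x\}\le C\ell(r)x$. Taking $x=p/(2C\ell(r))$, we obtain
$$1\ge c\int_s^{t'}\mathbf E[\min(V_r,V_r');\ \text{not met by }r]\,dr\ge cp^2A.$$
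Thus $\|zP_{s,t'}\|\le CA^{-1/2}$.

Since $A(t-\ell(t)/2,t)\le\log2$, we have $t-t'\ge\ell(t)/2$. Now (2.3), (2.5) and (a) give
$$[zP_{s,t}]_t\le CA^{-1/2}+C\,\frac{\ell(t')}{\ell(t)}\exp\Big(-c\int_{t'}^t\frac{dr}{b(r)}\Big).$$
If $\ell(t')\le A^{-1/2}\ell(t)$, we are done. Otherwise $t-t'\ge A\ell(t')\ge A^{1/2}\ell(t)$, and by (2.2) the last integral is at least $A^{1/2}-1$. ∎

An *entrance law* is a family $(\rho_t)_{t>t_-}$ of probability densities with $\rho_t=\rho_sP_{s,t}$ and $\sup_t[\rho_t]_t<\infty$. By (2.3), the last requirement amounts to $\|\rho_t\|_\infty\le C\ell(t)$. Lemma 2.2 shows that every profile has exactly one entrance law, and that
$$\rho_t=\lim_{s\downarrow t_-}z_sP_{s,t}\tag{2.6}$$
in the norm $[\cdot]_t$, for any probability densities $z_s$ with $\sup_s[z_s]_s<\infty$. The choice $z_s=\eta_s$ gives $[\rho_t]_t\le C$, with $C$ depending on the same data as in Lemma 2.2(a). We write $\bar\rho_t$ for the marginal of $\rho_t$ on $M$.

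We return to the annealing process. For $n\ge2$ put
$$\ell_n=\max\{j\ge1\mid b_{n-j}\ge j\},\qquad n(t)=n+\lfloor t\ell_n\rfloor.$$
Then $\ell_n\to\infty$. By Helly's theorem, every subsequence has a further subsequence along which $b_{n(t)}/\ell_n$ converges to a nondecreasing function $b(t)$ at its continuity points. This function is at most $1$ for $t<-1$ and at least $1$ for $t>-1$. It is thus a profile with $t_-\le-1$, and we call it a *limit profile*.

**Theorem 2.3.** *Along a subsequence with limit profile $b$, we have $\mu_{n(t)}\to\bar\rho_t$ weakly for every $t>t_-$.*

*Proof.* Note that $n(t)\to\infty$ for $t>t_-$. Choose $\varepsilon_n$ with $\ell_n\lambda(\varepsilon_n)\to1$. Let $\Phi_n(x)=(x,(f(x)/\varepsilon_n)^\alpha)$, and let $m_n$ be the image of $\ell_nm$ under $\Phi_n$. For continuous $\varphi$ and $\beta>0$, (A1) and (A2) give
$$\int\varphi(y)e^{-\beta v^{1/\alpha}}dm_n\to\Gamma(1+\alpha)\beta^{-\alpha}\pi(\varphi).$$
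By the Stone–Weierstrass theorem on $\mathscr S\times[0,\infty]$, it follows that
$$e^{-\beta v^{1/\alpha}}m_n\to e^{-\beta v^{1/\alpha}}\pi\otimes dv\quad\text{weakly, for each }\beta>0.\tag{2.7}$$

*Transitions.* Fix $t_-<s<t$, and let $\Phi_n(x_n)\to(y,v)\in M\times(0,\infty)$. At a continuity point $r\ge s$ of $b$ we have $T_{n(r)}/\varepsilon_n\to b(r)^{-1/\alpha}$. Consider the subprobability distribution of a proposal accepted from $x_n$ at step $n(r)$. By (2.7), $\ell_n$ times its image under $\Phi_n$ converges weakly to $q(y,y')a_{b(r)}(v,v')\pi(dy')dv'$. This includes the case $b(r)=\infty$, since $\{v'=v\}$ is a null set. As the temperatures decrease, the total masses are bounded uniformly in $r\ge s$.

Hence the rescaled time and destination of the first acceptance after $n(s)$ converge jointly in law to those of the first jump of the limit process. By induction the same holds for any fixed number of acceptances. The limit process neither explodes nor has fixed jump times. So the law of $\Phi_n(X_{n(t)})$, given $X_{n(s)}=x_n$, converges to $P_{s,t}((y,v),\cdot)$.

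*Tightness.* Let $\theta=K\varepsilon_n$, with $K$ so large that $T_j\le\theta$ for $j\ge n(s)$ and large $n$. At such a step, the expected change of energy from the level $h$ is at most
$$-ch\lambda(h/2)+C\sum_{i\ge0}(i+1)\theta e^{-i}\lambda(h+(i+1)\theta)\le-ch\lambda(h)+C\theta\lambda(h+\theta).$$
The convex function $\Psi(h)=\int_0^h\lambda$ is comparable to $h\lambda(h)$, so this is at most $-c\Psi(h)+C\Psi(\theta)$. Thus $E_j=\mathbf Ef(X_j)$ satisfies
$$E_{j+1}\le E_j-c\Psi(E_j)+C\Psi(\theta),$$
with constants independent of $K$.

For a suitable $C_1\ge1$ we get $E_{j+1}\le(1-c\lambda(E_j))E_j$ as long as $E_j\ge C_1\theta$. Summing over dyadic levels, $E_j$ falls below $C_1\theta$ within
$$\sum_{i\ge0,\ 2^i\theta\le\sup f}\frac C{\lambda(2^i\theta)}\le\frac C{\lambda(\theta)}\sim CK^{-\alpha}\ell_n$$
steps. Afterwards it stays below $C\theta$, since its increments are at most $C\theta$. Taking $K$ large, we find $E_{n(t)}=O(\varepsilon_n)$. So the laws of $\Phi_n(X_{n(t)})$ are tight.

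*Densities.* The probability that nothing has been accepted by step $j$ is at most $\int(1-c\lambda(f))^jd\mu_0$, which tends to $0$. The rest of $\mu_j$ has a density $h_j$ with respect to $m$, and
$$h_j\le(1-c/b_j)h_{j-1}+\max q.$$
By induction $h_j\le Cb_j$, and then $h_j\le C(b_k+j-k)$ for all integers $k\le j$. Take $j=n(t)$ and $k=n(t-2\ell(t))$. By (2.2) and (2.7), every weak limit point of the laws of $\Phi_n(X_{n(t)})$ has a density at most $C\ell(t)$.

Finally, let $s_i\downarrow t_-$. Any subsequence has a further one along which the laws of $\Phi_n(X_{n(s_i)})$ converge for all $i$. By the convergence of the transitions, the laws then converge at every $t>t_-$, and the limits form an entrance law. Its uniqueness completes the proof. ∎

## 3. The weak limits of the annealing process

We call $q$ *balanced* if $D$ is constant on $M$. The kernel
$$R(y,dy')=q(y,y')\pi(dy')/D(y)$$
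on $M$ has the invariant distribution $\tilde\pi=D\pi/\pi(D)$. Let $(\xi_s)$ make an $R$-step at each ring of a Poisson clock of rate one, and define
$$Z=\int_0^\infty\frac{e^{-s}}{D(\xi_s)}\,ds,\qquad\nu(dy)=\frac{\mathbf E_y[1/Z]}{\pi(D)}\,\pi(dy).\tag{3.1}$$

**Theorem 3.1.** *Assume* (A1)–(A3).

(a) *If $q$ is balanced, then $\mu_n\to\pi$ weakly for every schedule.*

(b) *If $b_n/n\to\infty$, then $\mu_n\to\nu$ weakly.*

(c) *If $q$ is not balanced, then $\nu(D)>\pi(D)$. In particular $\nu\ne\pi$.*

*Proof.* (a) In the balanced case the motion of $V$ does not depend on $Y$. At each jump, $Y$ makes an independent $R$-step, which preserves $\pi$. So (2.6) with $z_s=\eta_s$ gives $\bar\rho_0=\pi$ for every profile, and Theorem 2.3 applies.

(b) Here $\ell_n\sim n$, and the limit profile is $0$ for $t<-1$ and $\infty$ for $t>-1$. Shift time so that $t_-=0$ and $\ell(t)=t$. We claim that the entrance law is
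$$\rho_t(y,v)=\frac1{\pi(D)}\,\mathbf E_y\big[tZ^{-2}e^{-tv/Z}\big].\tag{3.2}$$
Its marginal is $\nu$ at all times, so the claim proves (b).

Put $\tau=1/D(y)$. Splitting at the first ring, we have $Z=\tau+U(Z'-\tau)$ under $\mathbf P_y$. Here $U$ is uniform on $(0,1)$, and $Z'$ is an independent copy of $Z$ started from $R(y,\cdot)$. Integrating the derivative of $u\mapsto ug(\tau+u(Z'-\tau))$ over $(0,1)$ gives, for smooth $g$,
$$\int R(y,dy')\,\mathbf E_{y'}g(Z)=\mathbf E_y\big[g(Z)+(Z-\tau)g'(Z)\big].\tag{3.3}$$

Take $g=\log$ and integrate against $\tilde\pi$. This yields $\int\mathbf E_y[1/Z]\,\pi(dy)=\pi(D)$, so (3.2) has mass one. Next take $g(z)=z^{-1}e^{-tv/z}$. Then (3.3) becomes
$$\int R(y,dy')\int_v^\infty\rho_t(y',v')\,dv'=v\rho_t(y,v)+\frac{\partial_t\rho_t(y,v)}{D(y)},$$
which is the forward equation for $b=\infty$. A nonnegative solution dominates the minimal solution $\rho_sP_{s,t}$. Both have mass one, so they agree. Finally $\|\rho_t\|_\infty\le Ct$, and the claim follows.

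(c) By Jensen's inequality,
$$\nu(D)=\mathbf E_{\tilde\pi}[1/Z]\ge1/\mathbf E_{\tilde\pi}Z=\pi(D).$$
Equality forces $Z$ to be a constant. Then $Z'$ equals the same constant, and so does $1/D$, almost everywhere for $\tilde\pi$. By continuity $q$ is balanced. ∎

The measure $\nu$ is relevant to slow cooling too. Call a schedule a *staircase* if $T_n=\theta_j$ for $n_j<n\le n_{j+1}$, where $n_0=0$, $\theta_j\downarrow0$ and
$$(n_{j+1}-n_j)\lambda(\theta_j)\to\infty.$$
Whatever the ratios $\theta_{j+1}/\theta_j$, a staircase can be made to dominate any prescribed null sequence, by taking $\theta_0$ and the $n_j$ large.

**Theorem 3.2.** *Assume* (A1)–(A3), *let $q$ be unbalanced, and let the schedule be a staircase. Then $(\mu_n)$ converges weakly if and only if $\theta_{j+1}/\theta_j\to1$. If $\theta_{j+1}/\theta_j\to0$, both $\pi$ and $\nu$ are weak limit points.*

*Proof.* Put $B_j=1/\lambda(\theta_j)$. By Lemma 1.1(b), $\pi$ is always a limit point. If $\theta_{j+1}/\theta_j\to1$, then (B) holds and $\mu_n\to\pi$.

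Otherwise $B_j/B_{j-1}\to B\in(1,\infty]$ along a subsequence. For $n=n_j$ and large $j$ we have $\ell_n=\lfloor B_{j-1}\rfloor$. The limit profile is therefore $1$ for $t<0$ and $B$ for $t>0$, and $\rho_0=\pi\otimes\gamma_1$. Let $G$ be the generator for $t>0$. Then $GD(y,v)=-H(y)k_B(v)$, where
$$H(y)=\int q(y,y')\big(D(y)-D(y')\big)\pi(dy').$$
The symmetry of $q$ gives $\rho_0(GD)=0$ and $\rho_0(G^2D)=-\pi(DH)\,\gamma_1(L_Bk_B)$. Now
$$\pi(DH)=\tfrac12\iint q(y,y')\big(D(y)-D(y')\big)^2\pi(dy)\pi(dy')>0.$$
Since $a_B(v,v')<\gamma_1(v')/\gamma_1(v)$ for $v<v'$, we also have
$$\gamma_1(L_Bk_B)=-\iint_{v<v'}\big(k_B(v')-k_B(v)\big)\big(\gamma_1(v')-\gamma_1(v)a_B(v,v')\big)\,dv\,dv'<0.$$
Hence $\bar\rho_t(D)>\pi(D)$ for small $t>0$, and Theorem 2.3 provides a second limit point.

Suppose finally that $\theta_{j+1}/\theta_j\to0$. Take $n=n_j+r_j$ with $r_j=\lceil(B_{j-1}B_j)^{1/2}\rceil$. Then $\ell_n=r_j-1$ for large $j$, and the limit profile is the one in the proof of Theorem 3.1(b). ∎

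## 4. Normal generating distributions

Let $\mathscr S=[0,1]^d$ with Lebesgue measure, and let $p_\sigma$ be the centred normal density with covariance $\sigma^2I$. The reflected normal step has the density
$$q_\sigma(x,y)=\sum_{k\in\mathbf Z^d}\sum_Sp_\sigma(Sy+2k-x),$$
where $S$ runs over the $2^d$ changes of sign of the coordinates. It satisfies (A3), and it is holomorphic in $\sigma$ near the positive axis. For fixed distinct interior points $x_i$,
$$q_\sigma(x_i,x_j)/p_\sigma(0)\to\delta_{ij}\qquad(\sigma\to0).\tag{4.1}$$

**Theorem 4.1.** *Let $f$ satisfy* (A1) *and* (A2) *on the cube. Suppose that $\pi=\sum w_i\delta_{x_i}$ is a finite sum, where the $x_i$ are distinct interior points and the weights $w_i>0$ are not all equal. Then there is $\sigma_0>0$, depending only on $\alpha$ and $\pi$, with the following property. Given any schedule, let $\Sigma$ be the set of $\sigma>0$ for which the process generated by $q_\sigma$ satisfies $\mu_n\to\pi$ weakly.*

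(a) *If* (B) *holds, then $\Sigma=(0,\infty)$.*

(b) *If* (B) *fails, then $\Sigma\subset[\sigma_0,\infty)$, and $\Sigma$ has only finitely many points in each bounded interval.*

(c) *If $\liminf b_n/n=0$, in particular if $T_n\ge c/\log(n+2)$, then $(\mu_n)$ has no weak limit at all for $\sigma\notin\Sigma$.*

The energies in [8, Example 2] satisfy (A1) and (A2), with $\alpha=d/a$, where $a$ is the largest degree of homogeneity at a minimum. For nondegenerate minima, $b_n$ is of order $T_n^{-d/2}$ and $w_i$ is proportional to $(\det f''(x_i))^{-1/2}$.

For small $\sigma$ the minima are weakly coupled, and they relax at the different speeds $D(x_i)$. We shall see that their weights can stay fixed only if these speeds produce nearly the same value of $\mathbf Ek(V_t)$, and that this forces equilibrium.

We begin with the limit process for which $M$ is one point and $q$ is a number $D>0$. Its generator is $DL_{b(t)}$. We denote its transition function by $P^D_{s,t}$ and its entrance law by $u^D_t$.

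**Lemma 4.2.** *For every profile and every $t>t_-$,*
$$u_t^D(v')\ge u_t^D(v)\,a_{b(t)}(v,v')\quad\text{for almost all }v<v'.\tag{4.2}$$
*If $D>D'$, then $u^D_t$ is stochastically smaller than $u_t^{D'}$.*

*Proof.* Give two particles the same proposals and the same uniform acceptance variables. If the lower one accepts, so does the upper one. If only the upper one accepts, the proposal lies above the lower particle. Thus the order is kept, and $P^D_{s,t}$ preserves nondecreasing functions.

Start at time $s$ from $\gamma_{\ell(s)}$, and recall that $b\ge\ell(s)$ on $[s,t]$. Suppose first that $b$ takes finitely many finite values there. The ratio of the current density to the current $\gamma_b$ then stays nondecreasing in $v$. Indeed, raising $b$ multiplies it by an increasing function, and while $b$ is constant it evolves under $P^D$, by reversibility. This implies (4.2) for $\gamma_{\ell(s)}P^D_{s,t}$.

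A general $b$ is an almost everywhere limit from below of such step functions. The jump kernels then converge in total variation at almost all times. So do the laws at time $t$, by the expansion in the number of jumps and non-explosion. Inequality (4.2) survives this limit, and also the limit (2.6).

For bounded nondecreasing $g$, (4.2) gives
$$u^D_r(Lg)=-\iint_{v<v'}\big(g(v')-g(v)\big)\big(u^D_r(v')-u^D_r(v)a(v,v')\big)\,dv\,dv'\le0.\tag{4.3}$$
Therefore
$$\frac d{dr}\,u_r^D(P^{D'}_{r,t}g)=(D-D')\,u^D_r(LP^{D'}_{r,t}g)\le0.$$
So $u^D_t(g)\le(u^D_sP^{D'}_{s,t})(g)$, and the right side tends to $u^{D'}_t(g)$ as $s\downarrow t_-$. ∎

For a family $u=(u_t)$ of probability densities on $(0,\infty)$, we measure the distance from equilibrium by
$$e(u)=\sup_{t>t_-}\frac1{\ell(t)}\int_t^{t+\ell(t)}\|u_s-\gamma_{b(s)}\|\,ds\in[0,2].$$

**Lemma 4.3.** *Let $D\ne D'$ lie in a compact interval $I\subset(0,\infty)$. Suppose that*
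$$|u_t^D(k_{b(t)})-u_t^{D'}(k_{b(t)})|\le\delta/\ell(t)\quad\text{for almost all }t>t_-.$$
*Then $e(u^D)\le C\delta/|D-D'|$, where $C$ depends only on $\alpha$ and $I$.*

*Proof.* Normalize at an arbitrary time, and write $u=u^D$ and $z=u^D-u^{D'}$. On $[-1/2,2]$ we have $b\ge1$, $1/2\le\ell\le3$ and $u_t\le C$. Choose a constant $v_0$ with $\int_0^{v_0}u_t\le1/2$ on this time interval. Fix a smooth nondecreasing $\varphi$ which equals $-1$ for $v\le v_0/2$ and $0$ for $v\ge v_0$.

By (2.1), both $g=\varphi$ and $g=L\varphi$ satisfy $|g'|\le Ck'$. So the functions $Ck\pm g$ are nondecreasing, and the stochastic order in Lemma 4.2 gives
$$|z_t(\varphi)|+|z_t(L\varphi)|\le C|z_t(k)|\le C\delta$$
for almost all $t\in[-1/2,2]$. Integrate the identity
$$\frac d{dt}z_t(\varphi)=(D-D')u_t(L\varphi)+D'z_t(L\varphi)$$
between two such times, one in $[-1/2,0]$ and one in $[1,2]$. Since $u_t(L\varphi)\le0$, we obtain
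$$\int_0^1|u_t(L\varphi)|\,dt\le\frac{C\delta}{|D-D'|}.$$

By (4.3), $|u_t(L\varphi)|=\int\varphi'F_t\,dv$, where
$$F_t(v)=\iint_{v'<v<v''}\big(u_t(v'')-u_t(v')a(v',v'')\big)\,dv'\,dv''.$$
It remains to show that $F_t(v)\ge c\|u_t-\gamma_{b(t)}\|$ for $v\in[v_0/2,v_0]$.

First, $F_t(v)\ge v/2-(k(v)-v)\ge v_0/8$ when $b(t)$ exceeds a suitable constant $B$. Suppose then that $1\le b(t)\le B$, and write $\gamma=\gamma_{b(t)}$. By (4.2), the ratio $h=u_t/\gamma$ has a nondecreasing version. Hence
$$F_t(v)=v\int_v^\infty(h-h(v))\gamma+\Big(\int_v^\infty\gamma\Big)\int_0^v(h(v)-h)\ \ge\ c\,\|u_t-h(v)\gamma\|.$$
Since $|1-h(v)|\le\|u_t-h(v)\gamma\|$, the last norm is at least $\frac12\|u_t-\gamma\|$. ∎

The next result is the main step. Its threshold does not depend on the profile.

**Proposition 4.4.** *Let $\pi=\sum w_i\delta_{x_i}$ have finitely many atoms, whose weights are not all equal, and write $q_{ij}=q(x_i,x_j)$. There is $\kappa>0$, depending only on $\alpha$ and the weights, with the following property. Suppose that $|q_{ij}/\bar q-\delta_{ij}|\le\kappa$ for all $i,j$ and some $\bar q>0$. Then every profile for which $\bar\rho_t=\pi$ for all $t>t_-$ is constant.*

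*Proof.* The substitution $(v,b,q)\mapsto(\bar qv,b/\bar q,q/\bar q)$ preserves the form of the process. It changes $\ell$ by a bounded factor, so entrance laws correspond. We may thus assume $\bar q=1$.

Then $D_i=D(x_i)$ satisfies $|D_i-w_i|\le\kappa$. For small $\kappa$, the $D_i$ lie in a fixed compact subinterval of $(0,\infty)$, and for every $i$ there is $j$ with $|D_i-D_j|\ge c$. All constants below depend only on $\alpha$ and the weights. In particular, we shall use Lemma 2.2(b) only for one-point processes.

By hypothesis each $u_i(t)=\rho_t(x_i,\cdot)$ is a probability density. It satisfies $[u_i(t)]_t\le C$ and
$$\partial_tu_i=D_i\,u_iL+\psi_i,\qquad\psi_i=\sum_{j\ne i}q_{ij}w_j\,(u_j-u_i)K.\tag{4.4}$$
Integration in $v$ gives, for almost all $t$,
$$0=\int\psi_i\,dv=\sum_jq_{ij}w_j\big(u_j(k)-u_i(k)\big).$$
Consider an index $i$ for which $u_i(k)$ is largest. As all $q_{ij}$ are positive, we conclude that
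$$u_i(k)=u_j(k)\quad\text{for all }i,j\text{ and almost all }t.\tag{4.5}$$
Put $e_*=\max_ie(u_i)$. We shall prove that $e_*\le C\kappa e_*$.

*Step 1.* We show that for all $t$, $i$ and $j$,
$$\int(1+\ell(t)v)^2|u_i(t)-u_j(t)|\,dv\le Ce_*.\tag{4.6}$$
Normalize at $t$. The left side is bounded by (2.3), so we may assume that $e_*$ is small. We have
$$\int_{-1/2}^1\sum_i\|u_i(r)-\gamma_{b(r)}\|\,dr\le Ce_*.$$
Choose $s\in[-1/2,-1/4]$ and $s'\in[1/2,1]$ at which the integrand is at most $Ce_*$. The densities $u_i(s')$ are bounded by $C$, whereas $\gamma_b$ concentrates at $0$ as $b\to\infty$. So for small $e_*$ we have $1\le b\le C$ on $[s,s']$.

Let $\chi$ be the indicator of $\{v\le1\}$. Then $|L_b\chi|\le C$ and $\gamma_b(L_b\chi)=0$, so $|\rho_{s'}(\chi)-\rho_s(\chi)|\le Ce_*$. By the choice of $s$ and $s'$,
$$|\gamma_{b(s')}(\chi)-\gamma_{b(s)}(\chi)|\le Ce_*.$$
Since $\gamma_b(\chi)=\int_0^b\gamma_1$, it follows that $b(s')-b(s)\le Ce_*$.

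Let $\eta=\pi\otimes\gamma_{b(s)}$, so that $\eta G_s=0$. For $r\in[s,0]$, differentiation in $b$ gives $|a_{b(r)}-a_{b(s)}|\le Ce_*\,a_{1/2}$. Hence the integral of $(1+v)^2$ against $|\eta G_r|$ is at most $Ce_*$. Now use
$$\rho_0-\eta=(\rho_s-\eta)P_{s,0}+\int_s^0\eta G_rP_{r,0}\,dr.$$
By (2.3), $P_{s,0}(1+v)^2\le C$ and $P_{r,0}(1+v)^2\le C(1+v)^2$. Thus the integral of $(1+v)^2$ against $|\rho_0-\eta|$ is at most $Ce_*$, which gives (4.6).

*Step 2.* We have $a\le1$, and $K_b(1+v)\le C(1+v)^2$ for $b\ge1$. Also $q_{ij}\le\kappa$ for $i\ne j$. So (4.6) implies
$$[\psi_i(t)]_t\le C\kappa e_*/\ell(t).$$
By (4.4),
$$u_i(t)=u_i(s)P^{D_i}_{s,t}+\int_s^t\psi_i(r)P^{D_i}_{r,t}\,dr.$$
Let $s\downarrow t_-$. Since $\psi_i(r)$ has mass zero for almost all $r$, (2.6) and Lemma 2.2(b) give
$$[u_i(t)-u^{D_i}_t]_t\le C\kappa e_*\int_{t_-}^te^{-cA(r,t)}\frac{dr}{\ell(r)}\le C\kappa e_*.\tag{4.7}$$

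*Step 3.* By (2.1) and (2.2), $k_{b(t)}(v)\le C(1+\ell(t)v)/\ell(t)$. Thus (4.5) and (4.7) yield
$$|u_t^{D_i}(k)-u_t^{D_j}(k)|\le C\kappa e_*/\ell(t)$$
for almost all $t$. Given $i$, choose $j$ with $|D_i-D_j|\ge c$. Lemma 4.3 gives $e(u^{D_i})\le C\kappa e_*$, and then (4.7) gives $e(u_i)\le C\kappa e_*$. Hence $e_*\le C\kappa e_*$, and $e_*=0$ if $\kappa$ is small enough.

So for almost all $t>t_-$ we have $b(t)<\infty$ and $\rho_t=\pi\otimes\gamma_{b(t)}$. Then $\rho_tG_t=0$ almost everywhere. Consequently $\rho_t$ does not depend on $t$, and $b$ is constant on $(t_-,\infty)$. Finally, $\|\rho_t\|_\infty\le C\ell(t)\le C(t-t_-)$ forces $t_-=-\infty$. ∎

To reach larger widths we use analytic continuation.

**Lemma 4.5.** *Let $\pi$ be as in Theorem 4.1, and fix a profile and a time $t>t_-$. If $\rho^\sigma$ is the entrance law for $q_\sigma$, then each function $\sigma\mapsto\bar\rho_t^\sigma(\{x_i\})$ is real analytic on $(0,\infty)$.*

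*Proof.* Fix $\sigma_1>0$ and write $q=q_{\sigma_1}$. Choose $A_0$ so that the factor in Lemma 2.2(b) for this kernel is at most $1/4$ when $A=A_0$. Let $t=t_0>t_1>\cdots$ satisfy $A(t_{j+1},t_j)=A_0$, so that $t_j\downarrow t_-$. After normalizing at $t_{j+1}$, we have $b\ge1$ on $[t_{j+1},t_j]$, and both $t_j-t_{j+1}$ and $\ell(t_j)$ are at most $e^{A_0}$.

Given $\delta>0$, we have $|q_\sigma-q|\le\delta q$ on $M\times M$ for $\sigma$ in a complex disc about $\sigma_1$. For such $\sigma$, define $W_j^\sigma=P^\sigma_{t_{j+1},t_j}$ by the series obtained on iterating (2.4). It is dominated termwise by the series with $(1+\delta)q$ in the jump factors and $(1-\delta)D$ in the exponents. For $g(v)=1+v$, $b\ge1$ and small fixed $\delta$,
$$(1+\delta)K_bg-(1-\delta)k_bg\le C-cv^2+C\delta(1+v)^2\le C.$$
Hence the dominating series maps $g$ to at most $Cg$ on the normalized interval. Together with (2.4) for the supremum, this shows that $W_j^\sigma$ is bounded from $[\cdot]_{t_{j+1}}$ to $[\cdot]_{t_j}$, uniformly in $j$ and $\sigma$.

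Integrals of $zW_j^\sigma$ against bounded test functions are holomorphic in $\sigma$, and they determine both parts of the norm. By Cauchy's estimate, $W_j^\sigma-W_j^{\sigma_1}$ has norm $O(|\sigma-\sigma_1|)$, uniformly in $j$. The operators preserve mass for real $\sigma$, and hence for complex $\sigma$. On a smaller disc they therefore contract densities of mass zero by the factor $1/2$.

Consecutive terms of the sequence $\eta_{t_j}W^\sigma_{j-1}\cdots W^\sigma_0$ differ by
$$(\eta_{t_{j+1}}W^\sigma_j-\eta_{t_j})W^\sigma_{j-1}\cdots W^\sigma_0,$$
which has norm $O(2^{-j})$ uniformly on this disc. The limit is thus holomorphic, and by (2.6) it equals $\rho_t^\sigma$ for real $\sigma$. ∎

*Proof of Theorem 4.1.* Parts (a) and (c) follow from Lemma 1.1. By (4.1), we can choose $\sigma_0$ so that Proposition 4.4 applies for all $\sigma<\sigma_0$.

Suppose that (B) fails. Take a subsequence along which $b_{n+\lceil b_n\rceil}/b_n$ stays away from $1$ and a limit profile $b$ exists. Neither depends on $\sigma$. If $b$ were constant, it would equal $1$. Then $b_n/\ell_n\to1$ and $b_{n+2\ell_n}/\ell_n\to1$, contrary to the choice of the subsequence. So $b$ is not constant.

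If $\sigma\in\Sigma$, Theorem 2.3 gives $\bar\rho^\sigma_t=\pi$ for all $t>t_-$. By Proposition 4.4 this is impossible for $\sigma<\sigma_0$. The proposition also provides $t$ and $i$ such that the function
$$\sigma\mapsto\bar\rho_t^\sigma(\{x_i\})-w_i$$
is nonzero at $\sigma_0/2$. This function vanishes on $\Sigma$, and by Lemma 4.5 its zeros do not accumulate in $(0,\infty)$. This proves (b). ∎

**Example 1.** On $[0,1]$ let $f(x)=64^x(3x-1)^2(3x-2)^2$. Then $\alpha=1/2$ and $\pi=\frac23\delta_{1/3}+\frac13\delta_{2/3}$. By iteration, (B) is unaffected when $b_n$ is replaced by a comparable nondecreasing sequence. So for $\sigma<\sigma_0$ we have $\mu_n\to\pi$ weakly exactly when
$$T_{n+\lceil T_n^{-1/2}\rceil}\big/T_n\to1.$$

The kernel $q_\sigma$ is the Neumann heat kernel of the interval. It is strictly positive definite and invariant under $x\mapsto1-x$. Hence $q_{11}=q_{22}>q_{12}$, and $D_1-D_2=(q_{11}-q_{12})/3>0$ for every $\sigma$. Now take the logarithmic schedule with its denominator rounded down to a power of two:
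$$T_n=C\,2^{-\lfloor\log_2\log(n+2)\rfloor}\ \ge\ \frac C{\log(n+2)}.$$
By Theorem 3.2, $(\mu_n)$ has no weak limit, for any $C>0$ and any $\sigma>0$. In [8, Example 3] the divergence comes from oscillating Boltzmann distributions. Here they converge, and $f$ is analytic with nondegenerate minima.

**Example 2.** Let $\pi=\sum w_i\delta_{x_i}$ have finitely many interior atoms. The measure $\nu$ in (3.1) is unchanged when $q$ is multiplied by a constant, so we may use $q_\sigma/p_\sigma(0)$. As $\sigma\to0$, (4.1) gives $D(x_i)\to w_i$ and $R(x_i,\{x_i\})\to1$. Thus $\mathbf E_{x_i}[1/Z]\to w_i$, and
$$\lim_{\sigma\to0}\nu(\{x_i\})=\frac{w_i^2}{\sum_jw_j^2}.$$
For nondegenerate minima these weights are inversely proportional to the Hessian determinants themselves.

Given $\delta\in(0,1)$, choose a smooth $f$ on $[0,1]$ with one nondegenerate minimum $x_1$ of weight $\delta$, and $N$ others of weight $(1-\delta)/N$ each. For large $N$ and then small $\sigma$ we have $\nu(\{x_1\})>1-\delta$. By Theorem 3.2 there are arbitrarily slow schedules under which one limit point of $(\mu_n)$ gives $x_1$ the weight $\delta$, while another gives it more than $1-\delta$.

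**Remark.** We have not determined whether the exceptional widths allowed in Theorem 4.1(b) can occur with $q_\sigma$ unbalanced. Theorems 3.1 and 3.2 exclude this for staircases and for schedules with $b_n/n\to\infty$.
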